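# Tight Finite-Time Bounds for AMSGrad-Enhanced Two-Layer Neural TD without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Neural temporal difference (TD) learning with AMSGrad has been reported to converge at rate $T^{-1/2}$ for wide networks, but the underlying bound grows with both the width and the mixing time. We determine the best rate that is free of both. We consider a two-layer ReLU network with fixed input dimension $d\ge2$, symmetric initialization and fixed output signs, projected onto a Euclidean ball. The value function is realizable, and the squared error is measured along the trajectory. For width $m\ge T^6$ and any fixed moment parameters, the worst-case error over irreducible chains is $\Theta(T^{-1/4})$ under the best non-increasing step sizes. It is $\Theta(T^{-1/6})$ under the width-normalized schedule $t^{-1/2}$. Plain TD achieves $O(T^{-1/2})$ in the same setting. The main construction is a noise-free cycle on which the running maximum and the weighted projection keep erasing what the network learns. The hard chains do not mix rapidly.

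**Keywords:** Temporal difference learning; AMSGrad; ReLU networks; Lower bounds.

## 1. Introduction

Many reinforcement learning methods depend on estimating the value of a fixed policy from one stream of experience. TD learning [2] is the standard tool for this task, and its behavior with linear features is well understood [3, 4].

For wide neural networks, finite-time guarantees were obtained in [5, 6, 7, 8], under independent sampling or a mixing assumption. Adaptive optimizers have also been studied. Xiong et al. [9] combined linear TD with AMSGrad [10], and Sun et al. [11] analyzed an adaptive neural TD method. An and Huo [12] showed that Adam, which has no running maximum, can shift the limit of linear TD.

Fu and Wu [1] proposed NTD-AMSGrad, which trains a ReLU network by AMSGrad near its initialization, and stated the rate $O(T^{-1/2})$ for sufficiently wide networks. Their bound consists of a linearization term of order $m^{-1/6}$, a term proportional to the mixing time, and two optimizer terms. We read the optimizer terms with the factor $1/T$ that the averaging supplies. They involve sums over all weights and therefore grow with $m$, while the linearization term reaches $T^{-1/2}$ only when $m\gtrsim T^3$.

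Can the growth in the width and the mixing time be removed? For plain TD it can, when the error is measured along the trajectory. For linear features, guarantees of this kind go back to Schapire and Warmuth [13]. We answer the question for NTD-AMSGrad in the two-layer model of [7], with a Euclidean constraint and fixed $d\ge2$. Our contributions are as follows.

- We prove a bound that has no mixing time and does not grow with the width. After tuning it is $O(T^{-1/4}+m^{-1/3})$ plus the approximation error.
- We prove a matching lower bound for realizable value functions and $m\ge T^6$. It covers every non-increasing schedule and all fixed $\beta_1,\beta_2\in[0,1)$. Thus the rate $T^{-1/2}$ cannot hold uniformly in width and chain.

The closest earlier lower bound that we know is due to Orabona and Pál [14]. They showed that mirror descent with a growing regularizer can have linear regret when the Bregman divergence is unbounded. We use their idea of increasing the regularizer while the iterate is far from the comparator. Here, however, the domain is the unit ball, and all gradients must come from one network and one realizable value function. The counterexamples in [10] concern Adam, and AMSGrad was designed to avoid them. To our knowledge, the exponents above are new.

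Section 2 describes the model, and Section 3 gives the algorithm and assumptions. Section 4 states and proves the results. Section 5 concludes.

## 2. Preliminaries

Under a fixed policy, the state-action pairs form a finite Markov chain $s_1,s_2,\ldots$ with transition matrix $\mathcal P$ and a given initial state. For a reward $r$ and discount factor $\gamma\in(0,1)$, the action-value function is the unique solution of

$$Q=r+\gamma\mathcal PQ.\tag{1}$$

Each pair has a feature $\phi(s)\in\mathbb R^d$, and we write $\phi_t=\phi(s_t)$. With $\sigma(z)=\max\{z,0\}$ and $m$ even, the network is

$$f=\frac1{\sqrt m}\sum_{j=1}^m b_j\,\sigma(w_j\cdot x).\tag{2}$$

For $j\le m/2$ we set $b_j=-b_{j+m/2}=1$ and draw $w_j^0=w^0_{j+m/2}\sim\mathcal N(0,I_d)$ independently. Only the $w_j$ are trained.

We use the coordinates $u_j=\sqrt m\,b_j(w_j-w_j^0)$ and write the network as $f(u;x)$, so that $f(0;x)=0$. The index $j$ runs over neurons and $i$ over all $md$ scalar coordinates. Put

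$$\langle u,u'\rangle=\frac1m\sum_iu_iu_i',\quad \|u\|^2=\langle u,u\rangle,\quad \|u\|_1=\frac1m\sum_i|u_i|,\quad \|u\|_h^2=\frac1m\sum_ih_iu_i^2 .$$

For a set $A$ of neurons, $|A|$ is its cardinality **divided by $m$**. The array $\mathbf 1_Ax$ equals $x$ on $A$ and zero elsewhere.

Let $J(u,x)=\{j:w_j\cdot x>0\}$. The gradient of $f$ in this inner product is $\mathbf 1_{J(u,x)}x$, and the linearized network is $\hat f(u;x)=\langle\mathbf 1_{J(0,x)}x,u\rangle$. Neuron $j$ contributes at most $|(u_j-u_j')\cdot x|/m$ to $|f(u;x)-f(u';x)|$. Hence, for $|x|\le1$,

$$|f(u;x)-f(u';x)|\le\min\{\|u-u'\|,\|u-u'\|_1\}.\tag{3}$$

## 3. Problem Setup, Algorithm Design, and Assumptions

**Assumption 1.** For all $s$, $|\phi(s)|\le1$ and $|r(s)|\le1$.

**Assumption 2.** The chain is irreducible, and the instance $(\mathcal P,s_1,r,\phi)$ does not depend on the initialization.

**Assumption 3.** The step sizes $\eta_1\ge\dots\ge\eta_T>0$ are deterministic, and $\beta_1,\beta_2\in[0,1)$ are fixed.

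The constraint set is $\mathcal X=\{u:\|u\|\le1\}$.

**Algorithm 1** NTD-AMSGrad [1]

1. Set $u_1=M_0=v_0=h_0=0$. For $t=1,\ldots,T$, perform steps 2–6.
2. $\Delta_t=f(u_t;\phi_t)-r(s_t)-\gamma f(u_t;\phi_{t+1})$ and $g_t=\Delta_t\mathbf 1_{J(u_t,\phi_t)}\phi_t$.
3. $M_t=\beta_1M_{t-1}+(1-\beta_1)g_t$.
4. $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t$ and $h_t=\max\{h_{t-1},\sqrt{v_t}\}$.
5. $D_t=-\eta_tM_t/h_t$.
6. $u_{t+1}=\arg\min_{u\in\mathcal X}\|u-u_t-D_t\|_{h_t}$.

Operations are coordinatewise. We set $0/0=0$, and coordinates with $h_{t,i}=0$ stay at zero. *Plain TD* replaces steps 3–6 by the Euclidean projection of $u_t-\eta_tg_t$ onto $\mathcal X$.

In the notation of [1], we have $L=2$, $\mathbf W_1=w/\sqrt m$, radius $m^{-1/2}$ and $\alpha_t=\eta_t/m$. The fixed output signs and the symmetric initialization follow [7], and differ from the fully trained Gaussian network of [1].

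**Definition 1.** Let $e_t=f(u_t;\phi_t)-Q(s_t)$. The prediction error and the approximation error are

$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb Ee_t^2,\qquad \varepsilon=\mathbb E\min_{u\in\mathcal X}\frac1T\sum_{t=1}^T\mathbb E\big[(\hat f(u;\phi_t)-Q(s_t))^2\mid w^0\big].\tag{4}$$

Let $u^*$ be the minimizer of least norm. An instance is *realizable* if $\varepsilon\le1/m$.

We measure the error at the visited states because, without mixing, the trajectory need not represent the stationary distribution. Remark 3 compares the two criteria.

## 4. Convergence Analysis

Put $S_T=\sum_{t\le T}\eta_t$ and $\Gamma=(1-\beta_2)^{-1/2}$. The positive constants $c,C$ depend only on $\gamma,\beta_1,\beta_2,d$, and may change from line to line.

**Lemma 1.** Algorithm 1 has the following properties.

(a) $\Gamma^{-1}\max_{s\le t}|g_{s,i}|\le h_{t,i}\le\max\{h_{t-1,i},|g_{t,i}|\}$ and $\|D_t\|_\infty\le\Gamma\eta_t$.

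(b) For some $\nu_t\ge0$, the projection multiplies coordinate $i$ by $h_{t,i}/(h_{t,i}+\nu_t)$. If $\nu_t>0$, we call the projection *active*, and then $\|u_{t+1}\|=1$. The largest factor $\rho_t$ satisfies $\rho_t\ge1/(1+\|D_t\|)$.

(c) $\sum_t\|u_{t+1}-u_t\|_1\le CS_T$.

(d) $\frac1m\sum_i\max_tu_{t,i}^2\le CS_T^{2/3}$.

**Lemma 2.** Let Assumptions 1–3 hold, and put $R_T=\sum_t\langle g_t,u_t-u^*\rangle$. Both Algorithm 1 and plain TD satisfy

$$\tfrac{1-\gamma}2\,T\mathcal E_T\le\mathbb ER_T+C\big(1+S_T+T\varepsilon+Tm^{-1/3}\big).\tag{5}$$

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 satisfies, at every even width,

$$\mathcal E_T\le C\left(\varepsilon+m^{-1/3}+\frac{S_T}T+\frac{1+S_T^{2/3}}{T\eta_T}\right).\tag{6}$$

Plain TD satisfies the same bound with $S_T^{2/3}$ deleted.

**Theorem 2.** There are $c,T_0>0$, depending only on $\gamma,\beta_1,\beta_2$, with the following property. Let $d\ge2$ and $T\ge T_0$, and let $m\ge T^6$ be even. Take any schedule satisfying Assumption 3, and put $\bar\eta=\eta_{\lceil T/2\rceil}$. Then there is a realizable instance satisfying Assumptions 1 and 2 on which Algorithm 1 has

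$$\mathcal E_T\ge c\min\big\{1,\ \bar\eta+(T\bar\eta)^{-1/3}\big\}.\tag{7}$$

If $\bar\eta\le T^{-1/4}$, the chain can be taken to be a deterministic cycle.

Substituting the schedules into (6) and (7) gives the exact rates.

**Corollary 1.** Fix $d\ge2$, let $m\ge T^6$, and take the worst case over realizable instances satisfying Assumptions 1 and 2.

- For $\eta_t=t^{-a}$ with fixed $a\in[0,1)$, Algorithm 1 has error $\Theta(T^{-a}+T^{-(1-a)/3})$. At $a=1/2$ this is $\Theta(T^{-1/6})$.
- Its best error over all non-increasing schedules is $\Theta(T^{-1/4})$, attained by $\eta_t=t^{-1/4}$.
- Plain TD with $\eta_t=t^{-1/2}$ has error $O(T^{-1/2})$.

**Proof of Lemma 1.** Part (a) follows from $(1-\beta_2)g_{t,i}^2\le v_{t,i}\le\max\{v_{t-1,i},g_{t,i}^2\}$ and $|M_{t,i}|\le\max_{s\le t}|g_{s,i}|$. The factors in (b) come from the Lagrange conditions. When $\nu_t>0$, we have $1=\|u_{t+1}\|\le\rho_t(1+\|D_t\|)$.

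The projection moves each coordinate toward zero, so

$$|u_{t+1,i}-u_{t,i}|\le2|D_{t,i}|+|u_{t,i}|-|u_{t+1,i}|.$$

Summing proves (c). Moreover $|u_{t+1,i}|\le|u_{t,i}|+\Gamma\eta_t$, which gives $|u_{t+1,i}|^3-|u_{t,i}|^3\le3\Gamma\eta_tu_{t+1,i}^2$. Therefore

$$\frac1m\sum_i\max_t|u_{t,i}|^3\le3\Gamma\sum_t\eta_t\|u_{t+1}\|^2\le3\Gamma S_T,$$

and Hölder's inequality proves (d). ∎

**Proof of Lemma 2.** Let $\xi_t=\gamma(Q(s_{t+1})-\mathcal PQ(s_t))$. By (1) and (3),

$$|\Delta_t-(e_t-\gamma e_{t+1}-\xi_t)|\le\|u_{t+1}-u_t\|_1 .$$

The right-hand sides sum to at most $CS_T$. For Algorithm 1 this is Lemma 1(c), and for plain TD it follows from $|\Delta_t|\le3$.

Write $\langle\mathbf 1_{J(u_t,\phi_t)}\phi_t,u_t-u^*\rangle=e_t+\zeta_t$, which is at most $2$ in absolute value. Let $N_t$ be the symmetric difference of $J(u_t,\phi_t)$ and $J(0,\phi_t)$. Neurons outside $N_t$ act linearly, so Cauchy–Schwarz gives

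$$|\zeta_t|\le|\hat f(u^*;\phi_t)-Q(s_t)|+3\sqrt{|N_t|}.$$

A neuron in $N_t$ has either $|w_j-w_j^0|>m^{-1/3}$ or $|w_j^0\cdot\phi_t|\le m^{-1/3}|\phi_t|$ with $\phi_t\neq0$. At most $m^{2/3}$ neurons are of the first kind. Each neuron is of the second kind with probability at most $m^{-1/3}$. Hence $\sum_t\mathbb E\zeta_t^2\le CT(\varepsilon+m^{-1/3})$.

The quantity $e_t+\zeta_t$ is determined by $w^0,s_1,\ldots,s_t$, so $\mathbb E[\xi_t(e_t+\zeta_t)]=0$. Finally, Young's inequality gives

$$\sum_t(e_t-\gamma e_{t+1})(e_t+\zeta_t)\ge\frac{1-\gamma}2\sum_te_t^2-C\sum_t\zeta_t^2-C .$$

Since $R_T=\sum_t\Delta_t(e_t+\zeta_t)$, this proves (5). ∎

**Proof of Theorem 1.** We use the momentum identity of Alacaoglu et al. [15], also used in [1]:

$$R_T=\sum_{t\le T}\langle M_t,u_t-u^*\rangle+\frac{\beta_1}{1-\beta_1}\Big(\langle M_T,u_T-u^*\rangle+\sum_{t<T}\langle M_t,u_t-u_{t+1}\rangle\Big).\tag{8}$$

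It follows from $g_t=M_t+\frac{\beta_1}{1-\beta_1}(M_t-M_{t-1})$ by summation by parts.

We have $h_{t,i}\le3$, so $\|D_t\|_{h_t}\le C\eta_t$. Nonexpansiveness of the projection yields $\langle M_t,u_t-u_{t+1}\rangle\le C\eta_t$ and

$$\langle M_t,u_t-u^*\rangle\le\frac{\|u_t-u^*\|_{h_t}^2-\|u_{t+1}-u^*\|_{h_t}^2}{2\eta_t}+C\eta_t .$$

Each ratio $h_{t,i}/\eta_t$ is non-decreasing. Summing and applying Lemma 1(d), we obtain

$$R_T\le\frac C{m\eta_T}\sum_i\max_t(u_{t,i}-u_i^*)^2+C(1+S_T)\le C\,\frac{1+S_T^{2/3}}{\eta_T}+C(1+S_T).$$

For plain TD, the same computation with $h_t\equiv1$ and $M_t=g_t$ gives $R_T\le2/\eta_T+CS_T$. Lemma 2 completes the proof, since $1\le S_T+1/\eta_T$. ∎

**Proof of Theorem 2.** Padding features with zeros reduces the problem to $d=2$. We specify $Q$ and define $r=Q-\gamma\mathcal PQ$. All values of $Q$ will lie in $[0,1]$, so $|r|\le1$.

**Case I: $\bar\eta\le T^{-1/4}$.** We must show that $\mathcal E_T\ge c\min\{1,(T\bar\eta)^{-1/3}\}$.

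The idea is as follows. A very weak input moves previously inactive neurons at full speed, until they fill the ball. A strong input then raises their running maximum. From that point on, the projection can make room only by also shrinking the useful weights. Rotating the input slightly exposes new neurons, so the process can be repeated.

*Step 1: the instance.* Let $\delta>0$ be a sufficiently small constant, and let $T$ be large in terms of $\delta$. In Steps 1–5, the constants $c,C$ do not depend on $\delta$. Put

$$\kappa=\sqrt\delta/5,\qquad K=\lceil(T\bar\eta)^{2/3}+\delta^{-3}\rceil\le2\sqrt T .$$

Define $x_k=\frac12(1-\omega_k,1+\omega_k)$, where $\omega_0=0$ and $\omega_k=\delta(1+(k-1)/K)$ for $1\le k\le K$. The target values are $q_0=1/16$ and $q_k=q_0+\kappa$ for $k\ge1$.

The chain is the cycle $1\to2\to\dots\to T+1\to1$, started at $1$. A *null* state has feature and value zero. A *round* $(\lambda,k)$ is a state with feature $\lambda x_k$ and value $\lambda q_k$, followed by a null state. The gradient vanishes at null states. At the first state of a round it is

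$$g_t=\lambda^2\big(f(u_t;x_k)-q_k\big)\mathbf 1_{J(u_t,x_k)}x_k.\tag{9}$$

The *length* of a time interval is the sum of its step sizes. A *phase* $(\lambda,k,\ell)$ repeats the round $(\lambda,k)$ until its length is at least $\ell$. By monotonicity, the non-null times carry at least half of the length of a phase.

The states before $\lceil T/2\rceil$ and the state $T+1$ are null. Starting at $\lceil T/2\rceil$, the states follow this script, cut off after time $T$:

1. One round $(8\sqrt{\Gamma\kappa},0)$.
2. The *warm-up* phase $(\sqrt\kappa,0,\delta^{-2})$, then one round $(1,1)$.
3. For $k=2,\ldots,K$, *stage* $k$: the *fill* phase $(1/T,k,\sqrt K/\delta)$, the *press* phase $(1,k,\delta)$, and the *release* phase $(\sqrt\kappa,0,\delta^{-1/4})$.

The script does not finish early, because $(K-1)\sqrt K/\delta>T\bar\eta$. All its step sizes are at most $\bar\eta\le\delta^2$.

To check realizability, let $G_0$ be the set of neurons initially active at every $x_k$. Let $G_1$ be the set of those initially active at $x_1$ but not at $x_0$. Neurons in $G_1$ are active at all $x_k$ with $k\ge1$, since $w_j^0\cdot x_k$ is affine in $\omega_k$.

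The angle between $x_0$ and $x_k$ is $\arctan\omega_k$. By Hoeffding's inequality, $|G_0|\ge1/3$ and $|G_1|\ge\delta/10$ with probability at least $1-1/m$. On this event,

$$u^\circ=\Big(\frac{q_0}{|G_0|}\mathbf 1_{G_0}+\frac\kappa{|G_1|}\mathbf 1_{G_1}\Big)(1,1)$$

satisfies $\hat f(u^\circ;x_k)=q_k$ for all $k$, and $\|u^\circ\|^2\le6/256+4/5<1$. Off the event, $u=0$ has error at most $1$. Hence $\varepsilon\le1/m$.

*Step 2: the initialization.* By Lemma 1, every coordinate satisfies $|u_{t,i}|\le\sum_s|D_{s,i}|\le\Gamma T^{3/4}$. Let $X$ be the set of neurons with $|w_j^0\cdot x_k|\le\Gamma T^{3/4}/\sqrt m$ for some $k$. No neuron outside $X$ ever changes its activation at any $x_k$. Also,

$$\mathbb E|X|\le CKT^{3/4}/\sqrt m\le CT^{-7/4}.$$

Define

$$A_k=J(0,x_k)\setminus X,\qquad B=\bigcup_kA_k\setminus\bigcap_kA_k,\qquad F_k=A_k\setminus\bigcup_{l<k}A_l .$$

Apart from $X$, the set $F_k$ consists of the neurons in a wedge of angle $\arctan\omega_k-\arctan\omega_{k-1}$. By the Markov and Hoeffding inequalities, with probability at least $1/2$,

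$$|X|\le T^{-5/3},\quad|A_0|\ge\frac25,\quad|B|\le\delta,\quad\frac\delta{10K}\le|F_k|\le\frac\delta K\quad(2\le k\le K).\tag{10}$$

Fix such an initialization. Restricted to $X$, both $\|u_t\|$ and $\sum_t\|D_t\|$ are at most $CT^{-1/12}\le\delta^2$.

Let $\psi=\mathbf 1_{A_0}x_0$, so that $1/3\le\|\psi\|\le1$. We track

$$P_t=\langle\psi,u_t\rangle,\qquad Z_t=\|u_t\mathbf 1_B\|_1 .$$

Separating the neurons in $X$, in $A_0\cap A_k$ and in $A_0\triangle A_k\subset B$ gives

$$|f(u_t;x_0)-P_t|\le\delta^2,\qquad|f(u_t;x_k)-P_t|\le Z_t+2\delta.\tag{11}$$

*Step 3: the invariant.* We prove by induction on time that, from the end of the warm-up onward,

$$|P_t-q_0|+Z_t\le\delta^{2/3}.\tag{12}$$

Each estimate below for time $t+1$ uses (12) only up to time $t$. Statements about the end of a phase refer to phases completed by time $T$.

By (11) and (12), we have $-2\kappa\le f(u_t;x_k)-q_k\le-\kappa/2$ for $k\ge1$. Thus a round $(\lambda,k)$ with $k\ge1$ has gradient entries in $[-2\kappa\lambda^2,-\kappa\lambda^2/8]$ on its active neurons.

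The first round of the script sets $h=2\kappa$ on $J(0,x_0)$. All later gradient entries have magnitude at most $2\kappa$. Hence $h_t\le2\kappa$ everywhere, with equality on $A_0$.

Call a coordinate *locked* if $h_{t,i}\ge\kappa/(8\Gamma)$. A round $(1,k)$ with $k\ge1$ locks all of $A_k$ before its first projection. The fraction that a projection removes from a locked coordinate is

$$\frac{\nu_t}{h_{t,i}+\nu_t}\le16\Gamma\frac{\nu_t}{2\kappa+\nu_t}=16\Gamma(1-\rho_t).\tag{13}$$

The factor on $A_0$ is $\rho_t$, so $P_{t+1}=\rho_t(P_t+\langle\psi,D_t\rangle)$. Lemma 1(b) then gives

$$|P_{t+1}-P_t-\langle\psi,D_t\rangle|\le|P_{t+1}|\,\|D_t\|,\qquad|P_{t+1}-P_t|\le C\eta_t.\tag{14}$$

On any interval of the script starting at $t_0$, split $D_t=D_t'+D_t''$. Here $D_t'$ is the contribution, outside $X$, of the gradients received since $t_0$. The remainder consists of the part on $X$ and the contribution of $\beta_1^{t-t_0+1}M_{t_0-1}$. The entries of the latter are at most $\Gamma\bar\eta\beta_1^{t-t_0+1}$ in magnitude. Therefore

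$$\sum_t\|D_t''\|\le C\delta^2.\tag{15}$$

*Step 4: warm-up and release phases.* Consider an interval within such a phase. By (9), $D_t'=a_t\psi/\|\psi\|^2$, where

$$a_t=-\tfrac12\eta_t\|\psi\|^2(1-\beta_1)\sum_s\beta_1^{t-s}\big(f(u_s;x_0)-q_0\big)$$

and $s\le t$ ranges over the non-null times of the interval. We have $\|D_t'\|\le3|a_t|$. As long as $|P_{t+1}|\le1/6$, (14) implies

$$P_{t+1}-P_t=\vartheta_ta_t+O(\|D_t''\|)\qquad\text{for some }\vartheta_t\in[1/2,3/2].$$

Suppose $P_t\ge q_0+\delta$ throughout an interval of length $\ell$. Then $a_t\le0$, and $a_t\le-c\delta\eta_t$ at the non-null times. By (15), the net change of $P$ is at most $C\delta^2-c\delta\ell$. The symmetric statement holds below $q_0-\delta$.

One step moves $P$ by at most $C\delta^2$. Applying these statements to the current excursion outside $[q_0-\delta,q_0+\delta]$, we find that after length $\ell$ of the phase,

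$$|P-q_0|\le\max\{\delta,\ |P_{\rm start}-q_0|-c\delta\ell\}+C\delta^2.\tag{16}$$

These phases start with $|P-q_0|\le q_0+C\delta^2$, so (16) also maintains the condition $|P_{t+1}|\le1/6$.

In particular, the warm-up ends with $|P-q_0|\le2\delta$. At that time the neurons of $A_0$ share one vector $u_j$, of norm at most $|A_0|^{-1/2}<2$. All other neurons outside $X$ have $u_j=0$, so $Z\le C\delta$. The following round $(1,1)$ changes $P$, and increases $Z$, by at most $C\delta^2$. Thus stage $k=2$ begins with

$$|P-q_0|\le3\delta,\qquad Z\le\tfrac12\delta^{2/3},\qquad A_0,\ldots,A_{k-1}\text{ locked}.\tag{17}$$

*Step 5: one stage.* Assume (17) at the start of stage $k$.

**Fill.** On $A_k\setminus F_k$, which is locked, the entries of $D_t'$ are at most $C\eta_tT^{-2}$ in magnitude. With (15), the increments outside $F_k$ have total norm at most $C\delta^2$.

The neurons of $F_k$ start with $u=M=h=0$. During the fill they have $h_{t,i}\le2\kappa T^{-2}$ and $D_{t,i}\ge0$. At non-null times, $D_{t,i}\ge(1-\beta_1)\eta_t/16$.

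It follows that $\sum_t\|D_t\|_{h_t}\le C\sqrt\kappa\,\delta^2$ over the phase. Since $\|u_{t+1}-u_t\|_{h_t}\le\|D_t\|_{h_t}$ and $h_t=2\kappa$ on $A_0$, the value $P$ moves by at most $C\delta^2$. The value $Z$ grows by at most $C\delta^2+\sqrt{2|F_k|}\le C\delta^2$, where we used $\|u_t\|\le1$ and $K\ge\delta^{-3}$.

Some projection in the fill is active. Otherwise the coordinates on $F_k$ would reach $c\sqrt K/\delta$, and (10) would give $\|u\|\ge c/\sqrt\delta>1$. After the last active projection, the coordinates on $F_k$ are nonnegative and non-decreasing, and the others move by at most $C\delta^2$ in norm. So the fill ends with $\|u\|\ge1-C\delta^2$.

**Press.** The first step locks $F_k$. From then on, every coordinate outside $X$ is either locked or has never moved. The phase has length at most $2\delta$, so $P$ moves by at most $C\delta$. Since $|B|\le\delta$,

$$Z_{t+1}\le\rho_t(Z_t+C\delta\eta_t).\tag{18}$$

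On $A_0\cap A_k$ we have $h_t=2\kappa$. By (9), the sum of $D_t'$ over the phase equals $\chi x_k$ there, for some $\chi\in[c\delta,C\delta]$. Elsewhere, $\sum_tD_t'-\chi\psi$ is supported on $B$ and has entries of magnitude at most $C\delta$. Hence

$$\Big\|\sum_tD_t-\chi\psi\Big\|\le C\delta^{3/2}.$$

Let $u$ be the iterate at the start of the press. Then $\|u+\chi\psi\|^2\ge\|u\|^2+2\chi P\ge1+c\delta$, and therefore

$$\Big\|u+\sum_tD_t\Big\|\ge1+c\delta .$$

The press ends inside the ball, so its projections remove a total vector of norm at least $c\delta$. The part of this vector on $X$ has norm at most $3\delta^2$. By (13), the rest has norm at most $C\sum_t(1-\rho_t)$. Thus $\sum_t(1-\rho_t)\ge c\delta$, and (18) gives

$$Z_{\rm end}\le e^{-c\delta}Z_{\rm start}+C\delta^2.\tag{19}$$

**Release.** By (16), $|P-q_0|$ stays below $C\delta$ and ends below $2\delta$. Consequently $\|D_t'\|_\infty\le C\delta\eta_t$, and $Z$ grows by at most $C|B|\,\delta\cdot\delta^{-1/4}+C\delta^2\le C\delta^{7/4}$.

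Combining the three phases, throughout the stage we have

$$|P-q_0|+Z\le C\delta+\tfrac12\delta^{2/3}+C\delta^{7/4}\le\delta^{2/3}.$$

At its end,

$$Z\le\tfrac12e^{-c\delta}\delta^{2/3}+C\delta^{7/4}\le\tfrac12\delta^{2/3}$$

for small $\delta$, because $5/3<7/4$. This restores (17) and proves (12).

*Step 6: counting errors.* Fix $\delta$ from now on, and put $\Lambda=2\sqrt K/\delta$. Cut the script into blocks, each ending with a press. The part of a block before its press has length at most $\Lambda$.

If $\eta$ is the first step size of the press, that earlier part has at most $\Lambda/\eta$ steps, while the press has at least $\delta/\eta$ steps. So presses occupy a fraction at least $\delta/(2\Lambda)$ of each complete block. Half of their steps have $e_t^2\ge\kappa^2/4$. If complete blocks cover at least $T/4$ steps, then $\mathcal E_T\ge c/\Lambda$, since (10) has probability at least $1/2$.

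Otherwise, the incomplete final block has more than $T/4$ steps and length at most $2\Lambda$. This alternative depends only on the schedule. By monotonicity, the last $n=\lfloor T/(256\Gamma\Lambda)\rfloor$ step sizes sum to at most $8\Lambda n/T\le1/(32\Gamma)$.

In that case we use a different cycle, which is null except for rounds $(1,0)$ during these last $n$ steps. It is realizable by Step 1. Lemma 1 gives $|f(u_t;x_0)|\le\|u_t\|_\infty\le1/32$, so $|e_t|\ge1/32$ at least $n/2$ times. Again $\mathcal E_T\ge c/\Lambda$.

Since $1/\Lambda\ge c\min\{1,(T\bar\eta)^{-1/3}\}$, Case I is proved.

**Case II: $\bar\eta>T^{-1/4}$.** We must show that $\mathcal E_T\ge c\min\{1,\bar\eta\}$.

Let $H$ be a large constant, chosen below. If $\eta_{\lceil T/4\rceil}\ge H$, let $I$ be the set of times from $1$ to $\lceil T/4\rceil$. Otherwise, let it be the set of times from $\lceil T/4\rceil$ to $\lceil T/2\rceil$.

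The states are pairs $(t,\lambda)$, starting at $(1,1)$. The first entry cycles through $1,\ldots,T+1$, and $\lambda$ is redrawn uniformly from $\{1/2,1\}$ at each step. With $x=(1,0)$, the feature is zero for $t<\min I$ and $\lambda x$ otherwise. Put $Q=|\phi|/8$. The array $\mathbf 1_{J(0,x)}x/(8|J(0,x)|)$ represents $Q$ and lies in $\mathcal X$ with probability at least $1-1/m$. So the instance is realizable.

Let $A=\{j:w_j^0\cdot x>2/\sqrt m\}$ and $X=J(0,x)\setminus A$. With probability at least $1/2$, we have $0.4\le|A|\le0.6$ and $|X|\le CT^{-3}$. Condition on such an initialization.

Only the first coordinates of the neurons in $A\cup X$ move. By induction, those in $A$ share a value $p_t$ with $|p_t|\le|A|^{-1/2}<2$, and therefore stay active. Below, $g_t,M_t,h_t,D_t$ denote their common scalar entries. A neuron in $X$ receives either $g_t$ or zero, so the projection factor on $A$ is $\rho_t$.

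Put $z_t=p_t-1/(8|A|)$ and $V=\sum_{t\in I}z_t^2$. Then $f(u_t;x)-1/8=|A|z_t+O(T^{-3/2})$, so $\sum_te_t^2\ge cV-1$. For $t\in I$,

$$g_t=\lambda_t(\lambda_t-\gamma\lambda_{t+1})\big(f(u_t;x)-\tfrac18\big)-\tfrac\gamma8\lambda_t\big(\lambda_{t+1}-\tfrac34\big).$$

The last term has conditional mean zero and magnitude at least $\gamma/64$. Using also $(1-\beta_1)g_t=M_t-\beta_1M_{t-1}$, we obtain

$$\mathbb E\sum_{t\in I}g_tz_t\le C(\mathbb EV+1),\qquad\sum_{t\in I}M_t^2\ge c_1T-CV,\tag{20}$$

where $c_1>0$ does not depend on $H$. Call $t\in I$ *far* if $|p_{t+1}|\ge1$. A far time has $|z_{t+1}|\ge1/2$, so there are at most $4V+1$ of them.

Suppose first that $\eta_{\lceil T/4\rceil}\ge H$. If $t\in I$ and $M_t^2\ge c_1$, then $|D_t|\ge c\eta_t$, and we choose $H$ so that this is at least $30$. The full increment has norm at most $\sqrt{0.6}\,|D_t|+\Gamma\eta_t\sqrt{|X|}\le0.9|D_t|$. Lemma 1(b) gives

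$$|p_{t+1}|\ge\frac{|D_t|-2}{1+0.9|D_t|}\ge1 .$$

Hence $\sum_IM_t^2\le c_1T/2+C(V+1)$, and (20) implies $V\ge cT$.

In the remaining case, $\bar\eta\le\eta_t\le H$ on $I$. We reverse the usual regret calculation, in the spirit of [16]. The part of $u_t$ on $X$ has norm $O(T^{-1/2})$, so every time with an active projection is far. At the other times in $I$,

$$M_tz_t=\frac{h_t}{2\eta_t}(z_t^2-z_{t+1}^2)+\frac{\eta_tM_t^2}{2h_t},\qquad M_t(z_t-z_{t+1})\ge0 .$$

At active times, Lemma 1 gives $|z_{t+1}-z_t|\le C\eta_t$, so both relations hold up to an additive constant.

Insert these relations into the scalar version of (8) on $I$. Since $h_t/\eta_t$ is non-decreasing and at most $3/\bar\eta$,

$$\sum_{t\in I}g_tz_t\ge c\bar\eta\sum_{t\in I}M_t^2-\frac C{\bar\eta}-C(V+1).$$

With (20), this gives $\mathbb EV\ge c\bar\eta T-C/\bar\eta-C$. As $\bar\eta>T^{-1/4}$, we conclude that $\mathbb EV\ge c\bar\eta T$. This proves Case II and the theorem. ∎

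**Remark 1.** The quantity $R_T$ is the part of the analysis in [1] handled by the terms $I_3,I_4,I_5$, without any use of mixing. In our normalization, the diameter term of that estimate is of order up to $m/\eta_T$. For $\eta_t=t^{-1/2}$ and $m\ge T^6$, Lemma 2, Theorem 2 and the proof of Theorem 1 show that the worst case of $\mathbb ER_T$ is $\Theta(T^{5/6})$. So in this model, no sharper analysis can bound this part by $\tilde O(\sqrt T)$ uniformly in the width.

**Remark 2.** The cycles of Case I are easy for plain TD. On them $\langle g_t,u_t-u^*\rangle=e_t(e_t+\zeta_t)$ and $\|g_t\|\le|e_t|$. With $\eta_t\equiv1$, telescoping gives $\sum_te_t(e_t+\zeta_t)\le\frac12+\frac12\sum_te_t^2$. Since $\sum_t\mathbb E\zeta_t^2\le C$ for $m\ge T^6$, plain TD has $\mathcal E_T=O(1/T)$ there.

**Remark 3.** Suppose the $\tau$-step law from every state is within total variation $1/T$ of the stationary law $\mu$, where $\tau\ge1$. Then $\mathcal E_T$ differs from the average $\mu$-weighted squared error, the criterion of [1], by at most $C\tau(1+S_T)/T$. To see this, discard the first $\tau$ terms and replace $u_t$ by $u_{t-\tau}$ in both averages, using (3) and Lemma 1(c). Then condition on the history up to time $t-\tau$.

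## 5. Conclusion

For realizable problems and wide, symmetrically initialized two-layer ReLU networks with fixed output signs and fixed $d\ge2$, NTD-AMSGrad on a Euclidean ball needs no mixing assumption to predict well along its trajectory. Its best worst-case rate under non-increasing step sizes is exactly $T^{-1/4}$, whereas plain TD achieves $T^{-1/2}$. The hard chains depend on the horizon and the schedule, and they use features of varying norm. We make no claim about lower bounds for rapidly mixing chains, deeper networks or trained output weights.
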